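# Doubly Robust Estimators with Bounded Differences for Means with Missingness at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a bounded outcome, replacing one record moves the oracle augmented inverse probability weighting (AIPW) estimator by $O(1/n)$, so McDiarmid's inequality bounds its error at every confidence level. Fitting the nuisance models generally destroys this property. We show that it can be restored, given a known positivity bound and working models with sup-norm entropy exponent below two. An explicit estimator has exactly the oracle's bounded difference constant, and matches the oracle up to a second-order remainder when both models are correct. Our main theorem gives an estimator whose constant is arbitrarily close to the oracle's and whose bias is of second order when either model is correct. That theorem is an existence result, and its remainder carries logarithmic factors and a measure of covariate resolution. The oracle's constant cannot be lowered in general, and convergence rates of the fitted models alone do not suffice for such results. Error bounds under adversarial contamination and differential privacy follow.

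**Keywords:** augmented inverse probability weighting; bounded differences; differential privacy; double robustness; missing data; non-asymptotic

**MSC:** 62D10; 62G35; 60E15

## 1. Introduction

When an outcome is recorded for only part of a sample, its observed average may be far from the population mean. Under missingness at random [1], the mean is identified through the propensity score or through the outcome regression. Augmented inverse probability weighting (AIPW) uses both [2]. It is consistent if either working model is correct [3]. With cross-fitting, it is first-order equivalent to its oracle version when both fits are consistent and the product of their errors is $o(n^{-1/2})$ [4].

Wang and Deng [5] sought a non-asymptotic form of this theory. For outcomes in $[-1,1]$ and propensity scores above $\eta$, they showed that one record moves the oracle estimator by at most
$$c^*=2(2/\eta-1)/n,$$
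and they applied McDiarmid's inequality [6]. Their passage to fitted models is asymptotic and leaves an unquantified remainder. The difficulty is that a single record can switch the selected model and so change every term of the estimator. This raises the question of whether a doubly robust estimator can learn its nuisance functions and still be as insensitive as the oracle.

Earlier work treats accuracy and sensitivity separately. Root-$n$ inference with one well-behaved nuisance function is studied in [7,8]. Gu et al. [9] and Hu and Simchi-Levi [10] study remainders governed by the squared stochastic error of one learner, so the order of our remainder is not itself new. These results do not control the worst-case effect of a record. Chen et al. [11] assume stability of the learners in mean. Lebeda et al. [12] obtain worst-case sensitivity of order $1/K$ by averaging learners trained on $n/K$ records each, so that sensitivity $O(1/n)$ leaves each learner a bounded number of records.

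We answer the question for working models whose sup-norm entropy at scale $u$ is at most $Du^{-p}$, with $p<2$. Put $\rho_n=(D/n)^{2/(2+p)}$, which is $o(n^{-1/2})$ for fixed $D$.

- Section 3 gives an explicit estimator with constant $c^*$. It lies within $O(\rho_n)$ of the oracle when both models are correct.
- Section 4 contains the main result. For each $\kappa\in(0,1]$, there is an estimator with constant $(1+\kappa)c^*$ and bias of order $\rho_n$ when either model is correct, up to factors depending on $\kappa$, $\log n$ and the covariate resolution. The other nuisance function is arbitrary.
- Section 5 shows that $c^*$ and $\rho_n$ are unimprovable in the worst case. It also shows that the rate assumptions of [5] do not guarantee any uniformly consistent estimator with differences $O(1/n)$.

To our knowledge, bounded differences of order $1/n$ have not previously been combined with a second-order doubly robust bias for general working models.

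## 2. Notations

### 2.1. Missingness at Random

We observe $n\ge3$ independent copies $O_1,\dots,O_n$ of $O=(X,Z,ZY)$, where $Z=1$ indicates that $Y$ is recorded. Let $e(x)=P(Z=1\mid X=x)$ and $m(x)=E(Y\mid X=x)$. The target is $\tau=E(Y)$.

**Assumption 1** (Missingness at random)**.** $Z\perp\!\!\!\perp Y\mid X$.

**Assumption 2** (Positivity and boundedness)**.** *$e\ge\eta$ for a known $\eta\in(0,1)$, and $|Y|\le1$.*

Other known bounds on $Y$ are handled by rescaling.

### 2.2. Augmented Inverse Probability Weighting

For functions $e'$ with values in $[\eta,1]$ and $m'$ with values in $[-1,1]$, put
$$\varphi(e',m')=m'(X)+\frac{Z\{Y-m'(X)\}}{e'(X)},\qquad G=\frac2\eta-1 .$$
Then $|\varphi(e',m')|\le G$, and
$$\tau-E\varphi(e',m')=E\{(m-m')(1-e/e')\}.\tag{1}$$
With $\mathbb P_n$ the sample average, the oracle estimator is $\widehat\tau^*=\mathbb P_n\varphi(e,m)$.

A statistic has *bounded differences $c$* if it changes by at most $c$ whenever one record of any data set is replaced. The oracle has bounded differences $c^*=2G/n$.

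**Lemma 1** (McDiarmid's inequality [6])**.** *If $T$ has bounded differences $c$, then $|T-ET|\le c\sqrt{n\log(2/\epsilon)/2}$ with probability at least $1-\epsilon$.*

### 2.3. Working Models

The working models are a class $\mathcal E$ of measurable functions into $[\eta,1]$ and a class $\mathcal M$ of measurable functions into $[-1,1]$. They are *correct* if $e\in\mathcal E$ and $m\in\mathcal M$, respectively.

**Assumption 3** (Entropy)**.** *There are $D\ge1$ and $p\in[0,2)$ such that, for every $u\in(0,1]$, each of $\mathcal E$ and $\mathcal M$ contains a sup-norm $u$-net with at most $\exp(Du^{-p})$ elements.*

Finite classes have $p=0$. Hölder balls of smoothness $s>d/2$ on $[0,1]^d$ have $p=d/s$. Throughout, $C$ denotes a constant that depends only on $\eta$ and $p$ and may change between occurrences.

## 3. Construction of Error Bounds When Both Models Are Correct

A minimum or maximum of statistics with bounded differences $c$ again has bounded differences $c$. This suggests using the value of a game between two candidate fits. Min–max values of doubly robust objectives appear in [13], and estimation by bounded pairwise comparisons in [14]. Here we need a penalty that localizes the game without enlarging the range of the AIPW score.

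For $\nu_j=(e_j,m_j)\in\mathcal E\times\mathcal M$, let $\ell(\nu_j)=\{Z-e_j(X)\}^2+Z\{Y-m_j(X)\}^2$. Define
$$\psi(\nu_1,\nu_2)=\frac{\varphi(e_1,m_2)+\varphi(e_2,m_1)}2+\frac{1-\eta}{16}\{\ell(\nu_1)-\ell(\nu_2)\},$$
$$\widetilde\tau=\inf_{\nu_1}\sup_{\nu_2}\mathbb P_n\psi(\nu_1,\nu_2).\tag{2}$$
No sample splitting is used.

**Theorem 1.** *Under Assumptions 1–3, $\widetilde\tau$ has bounded differences $c^*$. If both models are correct, then for every $0<\epsilon<1$,*
$$|\widetilde\tau-\widehat\tau^*|\le C\{\rho_n+\log(2/\epsilon)/n\}$$
*with probability at least $1-\epsilon$. In particular, $E|\widetilde\tau-\widehat\tau^*|\le C\rho_n$.*

**Proof.** For the first claim it suffices to show $|\psi|\le G$. If $Z=0$, then $|\psi|\le1+(1-\eta)/16\le G$. If $Z=1$, then
$$G-\varphi(e',m')\ge2\Big(\frac1\eta-\frac1{e'}\Big)+\Big(\frac1{e'}-1\Big)(1+m').$$
The right side is at least $2(1/\eta-1/e')$, and it is also at least $(1/\eta-1)(1+m')$. Average these two bounds, and then average over $(e_1,m_2)$ and $(e_2,m_1)$. This gives
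$$G-\frac{\varphi(e_1,m_2)+\varphi(e_2,m_1)}2\ge\frac{|e_1-e_2|}2+\frac{(1-\eta)|m_1-m_2|}4 .$$
Since $|\ell(\nu_1)-\ell(\nu_2)|\le2|e_1-e_2|+4|m_1-m_2|$, the right side dominates the absolute value of the penalty. Hence $\psi\le G$. Reversing the signs of $Y,m_1,m_2$ in this argument gives $\psi\ge-G$.

For the second claim we may assume $a:=\sqrt{\rho_n}\le1$. Let $\nu_0=(e,m)$ and $f_\nu=\psi(\nu_0,\nu)-\varphi(e,m)$, so that $\widetilde\tau-\widehat\tau^*\le\sup_\nu\mathbb P_nf_\nu$. The map $\nu\mapsto f_\nu$ is pointwise Lipschitz and vanishes at $\nu_0$. By (1),
$$Ef_\nu\le-\frac{\eta(1-\eta)}{16}\|\nu-\nu_0\|^2,$$
where the norm is that of $L^2(P_X)$.

Let $\nu^k$ be a nearest point to $\nu$ in a $2^{-k}a$-net of $\mathcal E\times\mathcal M$. This net can be chosen with logarithmic size at most $2na^22^{kp}$. Put $t=\log(4/\epsilon)$ and $b^2=a^2+t/n$. By the inequalities of Bernstein and Hoeffding and a union bound, with probability at least $1-\epsilon/2$, for all $\nu$ and $k\ge1$,
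$$(\mathbb P_n-E)f_{\nu^0}\le C(\|\nu^0-\nu_0\|b+b^2),$$
$$(\mathbb P_n-E)(f_{\nu^k}-f_{\nu^{k-1}})\le C2^{-k}a\sqrt{2^{kp}a^2+(k+t)/n}.$$
Because $p<2$, the last bounds sum to at most $Cb^2$. Thus
$$\mathbb P_nf_\nu\le Ef_\nu+C(\|\nu-\nu_0\|b+b^2)\le Cb^2 .$$
The lower bound follows in the same way from $\widetilde\tau\ge\inf_\nu\mathbb P_n\psi(\nu,\nu_0)$. Integrating the tail and using $\rho_n\ge1/n$ gives the last claim. □

## 4. Construction of Error Bounds When Either Model Is Correct

If only one model is correct, the game (2) has no true pair around which to localize. Robust fitting does not immediately help either. Changing a fraction $\gamma$ of the records can move the correctly specified fit by $\sqrt\gamma$ in $L^2$, while the other fit has error of order one. The usual product bound then gives $\sqrt\gamma$, and we need $\gamma$.

Our solution involves one further parameter.

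**Assumption 4** (Covariate resolution)**.** *The covariate space has a known finite measurable partition, on each cell of which every function in $\mathcal E\cup\mathcal M$ varies by at most $1/n$. For a known probability vector $\lambda$ and a known $A\ge0$, every cell $x$ has probability at most $\exp(A)\lambda(x)$.*

Such a partition always exists under Assumption 3, so only the size of $A$ matters.

- With $\lambda$ uniform, $A$ can be the logarithm of the number of cells, whatever the covariate law. For Hölder balls on $[0,1]^d$ this gives $A=O(\log n)$.
- If $X$ has density at most $K$ with respect to a known probability measure, we can take $A=\log K$.

Let $\mathcal P$ be the set of laws that satisfy Assumptions 1, 2 and 4 and for which $e\in\mathcal E$ **or** $m\in\mathcal M$.

**Theorem 2.** *Let Assumption 3 hold, let $0<\kappa\le1$, and put*
$$r_n=\frac{C}{\kappa^3}\left\{\frac{D(A+\log n)\log n}{n}\right\}^{2/(2+p)}.$$
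*There is an estimator $\widehat\tau$ such that:*

1. *it has bounded differences $(1+\kappa)c^*$;*
2. *$|E\widehat\tau-\tau|\le r_n$ for every law in $\mathcal P$;*
3. *$E|\widehat\tau-\widehat\tau^*|\le r_n$ for every law in $\mathcal P$ under which both models are correct.*

For Hölder balls with $s>d/2$, take $\kappa=1/\log n$. The constant is then $(1+o(1))c^*$, and $r_n=O(n^{-2s/(2s+d)}\log^5n)=o(n^{-1/2})$, with no condition on the covariate law. For $s<d/2$, no estimator attains the root-$n$ rate over this model [15].

The proof is by duality. If no such estimator existed, two mixtures of sampling laws could be coupled to agree on most records while having well separated targets. We rule this out by recovering each target, to the required accuracy, from the law of the shared records alone.

### 4.1. A Smooth Extension of the Mean

Replace $X$ by its cell. Replace each recorded $Y$, independently, by a sign with conditional mean $Y$. The resulting *coarsened record* lies in a finite set $\mathcal O$ with three points per cell: missing, $+1$ and $-1$.

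Deleting records may violate positivity, so we extend the mean to all nonnegative measures on $\mathcal O$. With $k=2/(1-\eta)$, let
$$w(t)=\frac1t\quad(t\ge\eta),\qquad w(t)=\frac1\eta+\frac{1-(t/\eta)^k}{k\eta}\quad(0\le t<\eta).$$
The function $w$ has a Lipschitz derivative on $[0,1]$. For a measure $P$ and a cell $x$ with $P(x)>0$, let $e_P(x)$ and $b_P(x)$ be the conditional means of $Z$ and $ZY$. When $e_P>0$, put $m_P=b_P/e_P$. Define
$$\Psi(P)=\sum_xP(x)\,b_P(x)\,w(e_P(x)),\qquad g_P=ZYw(e_P)+b_Pw'(e_P)(Z-e_P),$$
with $g_P=0$ on cells of mass zero.

Call $P$ *regular* if $e_P\ge\eta$ on all cells of positive mass. In that case $\Psi(P)=\sum_xP(x)m_P(x)$, and $g_P=\varphi(e_P,m_P)$ on those cells. We write $Pf=\sum_oP(o)f(o)$ and $h^2(P,Q)=\sum_o\{\sqrt{P(o)}-\sqrt{Q(o)}\}^2$.

**Lemma 2.** *For nonnegative measures $P,Q$ on $\mathcal O$:*

*(a) $|g_P|\le G$, $\Psi(P)=Pg_P$, and $|\Psi(P)-\Psi(Q)|\le G\|P-Q\|_1$.*

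*(b) $|\Psi(Q)-Qg_P|+Q(g_Q-g_P)^2\le Ch^2(P,Q)$.*

*(c) Let $P,Q$ be regular with $Q\ll P$. If $|e_P-e_Q|\le u$ on all cells charged by $Q$, or $|m_P-m_Q|\le u$ on all such cells, then $|\Psi(Q)-Qg_P|\le Cu\|P-Q\|_1$.*

**Proof.** The contribution of a cell to $\Psi$ is homogeneous of degree one in its three masses, with gradient $g_P$. By Euler's identity and the mean value theorem, (a) reduces to $|g_P|\le G$.

Put $t=e_P$ and note that $|b_P|\le t$. If $Z=0$, then $|g_P|\le t^2|w'(t)|\le1$. If $Z=1$, then $|g_P|\le w(t)+t(1-t)|w'(t)|$, which equals $2/t-1\le G$ for $t\ge\eta$. For $v=t/\eta<1$, use $(1-v)v^k\le(1-v^k)/k$ to get
$$\eta|g_P|\le1+\frac{1-v^k}k+(1-\eta v)v^k\le1+\frac{1+\eta}k(1-v^k)+(1-\eta)v^k\le2-\eta .$$

Next, let $\bar P,\bar Q$ be the conditional laws on a cell charged by both measures. The gradient is Lipschitz in the conditional law. So the cell contributes at most $CQ(x)\|\bar P-\bar Q\|_1^2$ to the left side of (b). In any normed space,
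$$\|y\|\,\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le2\|y-y'\|.\tag{3}$$
Apply (3) to the square roots of the masses and use $\|\bar P-\bar Q\|_1\le2h(\bar P,\bar Q)$. This bounds the contribution by $C$ times the cell's part of $h^2(P,Q)$. A cell with $P(x)=0$ contributes at most $CQ(x)$, and its part of $h^2$ is $Q(x)$. This proves (b).

For (c), identity (1) gives $\Psi(Q)-Qg_P=\sum_xQ(x)(m_Q-m_P)(1-e_Q/e_P)$. One factor is at most $Cu$ in absolute value, and the other is at most $C\|\bar P-\bar Q\|_1$. Now apply (3) in $\ell^1$. □

### 4.2. Recovering the Mean from Masked Records

In this subsection all records are coarsened. A *test* is a pair $\theta=(P,\sigma)$, with $P\in\mathcal P$ and $\sigma:\mathcal O^n\to\{-1,1\}$, of one of two types.

- Type I: $\sigma$ is constant.
- Type II: $\sigma$ is symmetric and nonconstant, and both models are correct under $P$.

Let $P_\theta$ be the law of a coarsened record, which is regular. Put $g_\theta=g_{P_\theta}$ and $S_\theta=n^{-1}\sum_ig_\theta(O_i)$.

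Consider a random test $\theta$ with finitely many values, records $O_1,\dots,O_n$, and indicators $\Delta_1,\dots,\Delta_n\in\{0,1\}$. Assume that:

(i) given $\theta$, the pairs $(O_i,\Delta_i)$ are exchangeable;

(ii) $\Pr(\theta=t,O_{1:n}=o)\le2\pi(t)P_t^n(o)$ for some probability vector $\pi$;

(iii) given a test $\theta$ of type I, $O_{1:n}$ has law $P_\theta^n$.

The *masked record* $U_i$ equals $O_i$ if $\Delta_i=0$, and equals a new symbol $\star$ otherwise. The mask may depend on the entire sample. Put $\gamma=\Pr(\Delta_1=1)$. For an integer $N$ with $D\le N\le n/2$, define
$$\Phi=\frac1N\sum_{s=1}^NE\,\Psi\{\mathrm{law}(U_s\mid U_{<s})\},$$
where each conditional law is restricted to $\mathcal O$. The number $\Phi$ depends only on the law of the masked records.

**Lemma 3.** *Put $\Lambda=A+\log n$ and*
$$a=(D/N)^{1/(2+p)},\qquad\delta=\frac{N\gamma\log n+1}n,\qquad\beta=\gamma\Lambda+\frac1N .$$
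*Under (i)–(iii),*
$$|\Phi-ES_\theta|\le G\gamma+C\big(a^2+a\gamma+\delta+\sqrt{\delta\beta}\big).$$

The proof uses the entropy chain rule as in [16,17]. The idea of weakening an adaptive adversary by using only a subsample is taken from Blanc and Valiant [18], whose general reduction has a polynomial cost in sample size. Step 3 below, together with Lemma 2(b), makes the cost here only a factor of order $\Lambda\log n$ for fixed $\kappa$.

**Proof.** Write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence, and $\operatorname{avg}$ for the average over $s\le N$. We use $h^2\le\mathrm{KL}$, Pinsker's inequality, and
$$H(\Delta_1)\le\gamma\{1+\log(1/\gamma)\}\le\gamma\log n+1/n .$$
By (ii), the divergence of the law of $(\theta,O_{1:n})$ from $\pi(t)P_t^n(o)$ is at most $\log2$. The same bound holds for each term in its chain rule.

*Step 1: labels.* For each test, select a nuisance function that lies in its working model, choosing $e$ if both do. Let $a_k=2^{-k}a$, and let $K$ be the first index with $a_K\le a^2$. Then $a_K\ge1/n$.

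Let $J_0$ record the type, which nuisance function was selected, and its nearest point in an $a$-net. For type II, let $J_0$ also record the nearest net point of $m$. For $1\le k\le K$, let $J_k$ be the nearest point to the selected function in an $a_k$-net. Since $Da^{-p}=Na^2\ge1$,
$$H(J_0)\le CNa^2,\qquad H(J_k\mid J_0)\le Na^22^{kp}.\tag{4}$$

Coarsening and mixing replace the values of a nuisance function by weighted averages. Hence all mixtures of laws $P_\theta$ with given $J_0,\dots,J_k$ are regular. On charged cells, their selected nuisance functions lie within $2a_k$ of one common function. For type II and $k=0$, this holds for both nuisance functions.

*Step 2: the earlier masks reveal little about the next record.* Fix $s\le N$. Let $F=(\theta,O_{<s},\Delta_{<s})$ and $Q=\mathrm{law}(O_s\mid F)$. By (i), every $O_i$ with $i\ge s$ has conditional law $Q$. Divergence from a product measure is superadditive, so
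$$\begin{aligned}(n-s+1)\,E\,\mathrm{KL}(Q\|P_\theta)&\le E\,\mathrm{KL}\{\mathrm{law}(O_{\ge s}\mid F)\,\|\,P_\theta^{n-s+1}\}\\&\le I(O_{\ge s};\Delta_{<s}\mid\theta,O_{<s})+\log2\\&\le NH(\Delta_1)+\log2 .\end{aligned}$$
For a function $V$ of $F$, define
$$P^V=E(P_\theta\mid V),\qquad Q^V=\mathrm{law}(O_s\mid V),\qquad R^V=\mathrm{law}(U_s\mid V)|_{\mathcal O},\qquad g^V=g_{P^V}.$$
Joint convexity of the divergence and the inequality $R^V\le Q^V$ give
$$E\,\mathrm{KL}(Q^V\|P^V)\le C\delta,\qquad E\|Q^V-R^V\|_1=\gamma .\tag{5}$$

*Step 3: masking changes the predictions little.* From now on, let
$$V=(J_0,U_{<s}),\qquad W=(J_0,O_{<s}),\qquad B=(J_0,O_{<s},\Delta_{<s}).$$
Both $V$ and $W$ are functions of $B$. We claim that
$$\operatorname{avg}\{I(O_s;B\mid V)+I(O_s;B\mid W)\}\le C\beta .\tag{6}$$
The second terms sum to at most $I(O_{\le N};\Delta_{\le N}\mid J_0)\le NH(\Delta_1)$.

For the first terms, replace $O_s$ by $(O_s,\Delta_s)$ to obtain
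$$I(O_s;B\mid V)\le H(U_s\mid V)+H(O_s\mid V,U_s)-H(O_s,\Delta_s\mid B).$$
Summing by the chain rule gives
$$\begin{aligned}\sum_sI(O_s;B\mid V)&\le\sum_sH(O_s\mid V,U_s)-H(O_{\le N}\mid J_0,U_{\le N})\\&\le\sum_sH(O_s\mid V,U_s)+H(U_{\le N}\mid\theta)-H(O_{\le N}\mid\theta),\end{aligned}$$
where the last step conditions further on $\theta$.

Let $\mu$ give mass $\lambda(x)/3$ to each point of cell $x$, so that $P_\theta\le3\exp(A)\mu$. Entropy is at most cross-entropy. Apply this with the reference laws $\mu$ and $\gamma\delta_\star+(1-\gamma)P_\theta$, where $\delta_\star$ is the point mass at $\star$. Together with (ii), this gives
$$\begin{aligned}H(O_s\mid V,U_s)&\le-E\,\Delta_s\log\mu(O_s),\\H(U_{\le N}\mid\theta)&\le NH(\Delta_1)-\sum_sE(1-\Delta_s)\log P_\theta(O_s),\\H(O_{\le N}\mid\theta)&\ge-\sum_sE\log P_\theta(O_s)-\log2 .\end{aligned}$$
Therefore $\sum_sI(O_s;B\mid V)\le N\gamma(A+\log3)+NH(\Delta_1)+\log2$, which proves (6).

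*Step 4: the leading term.* Let $R^0=E(R^V\mid U_{<s})$, so that $\Phi=\operatorname{avg}E\Psi(R^0)$. By Lemma 2(a,b),
$$|E\Psi(R^V)-E\Psi(R^0)|=|E\{\Psi(R^V)-R^Vg_{R^0}\}|\le C\,I(U_s;J_0\mid U_{<s}).$$
By (4), the average of the right side is at most $Ca^2$. Lemma 2 and (5) also give
$$E|\Psi(R^V)-\Psi(Q^V)|\le G\gamma,\qquad E|\Psi(Q^V)-Q^Vg^V|\le C\delta .$$
Moreover,
$$EQ^Vg^V=E\Psi(P^V)+E(Q-P_\theta)g^V .$$
By exchangeability, $ES_\theta=EQg_\theta=E\Psi(P_\theta)+E(Q-P_\theta)g_\theta$. Hence
$$|\Phi-ES_\theta|\le G\gamma+C(a^2+\delta)+\operatorname{avg}|E(Q-P_\theta)(g^V-g_\theta)|+\operatorname{avg}|E\Psi(P^V)-E\Psi(P_\theta)|.\tag{7}$$

*Step 5: the first average in (7).* For type II, Step 1 gives $|g^V-g_\theta|\le Ca$ on the support of $P_\theta$, which contains that of $Q$. By (5), these tests contribute at most $Ca\sqrt\delta$.

For type I, (iii) gives $E(Q\mid\theta,O_{<s})=P_\theta$. We may therefore replace $g_\theta$ by $g^W$ without changing the expectation. Put $f=g^V-g^W$. The identity $y-y'=2\sqrt y(\sqrt y-\sqrt{y'})-(\sqrt y-\sqrt{y'})^2$ yields
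$$|(Q-P_\theta)f|\le2h(Q,P_\theta)\sqrt{Qf^2}+2Gh^2(Q,P_\theta).$$
Since $f$ is a function of $B$, we have $EQf^2=EQ^Bf^2$. Compare both $g^V$ and $g^W$ with $g_{Q^B}$. By Lemma 2(b), the triangle inequality and (5),
$$EQf^2\le CE\{h^2(Q^B,P^V)+h^2(Q^B,P^W)\}\le C\{I(O_s;B\mid V)+I(O_s;B\mid W)+\delta\}.$$
By (6) and the Cauchy–Schwarz inequality, type I contributes at most $C(\sqrt{\delta\beta}+\delta)$.

*Step 6: the second average in (7).* Put $V_k=(J_0,\dots,J_k,U_{<s})$, so that $V_0=V$. Since $E(P^{V_{k+1}}\mid V_k)=P^{V_k}$, Step 1 and Lemma 2(c) give
$$|E\Psi(P^{V_{k+1}})-E\Psi(P^{V_k})|\le Ca_kE\|P^{V_{k+1}}-P^{V_k}\|_1 .$$
By (5), replacing the two measures on the right by $R^{V_{k+1}}$ and $R^{V_k}$ changes the expected distance by at most $C(\gamma+\sqrt\delta)$. Pinsker's inequality, the chain rule and (4) give
$$\operatorname{avg}E\|R^{V_{k+1}}-R^{V_k}\|_1\le\sqrt{2H(J_{k+1}\mid J_0)/N}\le Ca2^{kp/2}.$$
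Lemma 2(c) also gives $|E\Psi(P_\theta)-E\Psi(P^{V_K})|\le Ca_K\le Ca^2$. Summing over $k$ and using $p<2$, the second average is at most $C(a^2+a\gamma+a\sqrt\delta)$.

Substitute Steps 5 and 6 into (7) and use $a\sqrt\delta\le a^2+\delta$. □

### 4.3. Mean Outcome

**Proof of Theorem 2.** Let $\kappa'=\kappa/C_0$, where $C_0\ge2$ is chosen below, and take
$$N=\lfloor\kappa'^2n/(\Lambda\log n)\rfloor .$$
If $N<D$, then $r_n\ge G$ for large $C$, and the zero estimator works. So assume $N\ge D$. In Lemma 3,
$$\delta\le\frac{\kappa'^2\gamma}\Lambda+\frac1n,\qquad\sqrt{\delta\beta}\le\frac{\Lambda\delta}{\kappa'}+\frac{\kappa'\beta}\Lambda\le2\kappa'\gamma+\frac2N,\qquad a\gamma\le\kappa'\gam+\frac{a^2}{\kappa'} .$$
For $C_0$ large enough, depending only on $\eta$ and $p$, the lemma therefore gives
$$|\Phi-ES_\theta|\le(1+\kappa)G\gamma+r,\qquad r=Ca^2/\kappa .\tag{8}$$

Put $c=(1+\kappa)c^*$. Let $\mathcal T$ be the convex set of symmetric functions on $\mathcal O^n$ with bounded differences $c$. We seek $T\in\mathcal T$ such that
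$$E_{P_\theta^n}\{\sigma\cdot(T-S_\theta)\}\le2r\quad\text{for every test }\theta=(P,\sigma).\tag{9}$$
Each constraint is closed, and the two type I constraints of any one law cut out a compact set. It therefore suffices to satisfy finitely many constraints. By the minimax theorem, it is enough to show
$$\inf_{T\in\mathcal T}E\{\sigma\cdot(T-S_\theta)\}\le r\tag{10}$$
when $\theta$ has an arbitrary finitely supported law $\pi$ and the sample is drawn from $P_\theta^n$.

If $E\sigma\ne0$, adding constants to $T$ makes the infimum $-\infty$. Otherwise each sign has probability $1/2$. Let $E_+$ and $E_-$ denote expectation given the sign.

Both conditional laws of the sample are exchangeable. Take a coupling $(O^+,O^-)$ of them that minimizes the expected Hamming distance, and call this minimum $n\gamma$. Permuting the coordinates at random makes the coupling exchangeable. Kantorovich duality on the finite set $\mathcal O^n$, followed by symmetrization, gives
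$$\inf_{T\in\mathcal T}(E_+T-E_-T)=-cn\gamma .$$
The infimum in (10) thus equals
$$\tfrac12\{E_-S_\theta-E_+S_\theta-2(1+\kappa)G\gamma\}.\tag{11}$$

Set $\Delta_i=1\{O_i^+\ne O_i^-\}$. On each side, draw $\theta$ from its conditional law given that side's sample and sign. This law is a symmetric function of the sample, so (i) holds. Conditioning on an event of probability $1/2$ gives (ii). A constant $\sigma$ does not select among samples, which gives (iii).

The masked records on the two sides are identical, so the two sides have the same $\Phi$. Applying (8) to each shows that (11) is at most $r$. Hence (9) has a solution $T$.

Let $\widehat\tau$ be the expectation of $T$ over the random rounding of the outcomes, given the original data. Averaging preserves bounded differences, which proves part 1.

The type I constraints give $|E\widehat\tau-\Psi(P_\theta)|\le2r$. Also,
$$\Psi(P_\theta)-\tau=E\,\frac{\mathrm{Cov}\{e(X),m(X)\mid\text{cell}\}}{E\{e(X)\mid\text{cell}\}} .$$
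One of $e,m$ varies by at most $1/n$ on each cell, so this is at most $C/n$ in absolute value. Since $2r+C/n\le r_n$ for a suitable constant in $r_n$, part 2 follows.

If both models are correct, take $\sigma$ to be the sign of $T-S_\theta$ in (9). This gives $E|T-S_\theta|\le2r$. The expectation of $S_\theta$ over the rounding is within $C/n$ of $\widehat\tau^*$, so Jensen's inequality proves part 3. □

The following corollaries apply in two settings:

- $T=\widetilde\tau$, $\kappa=0$ and $b_n=C\rho_n$, under Assumptions 1–3 with both models correct;
- $T=\widehat\tau$, $0<\kappa\le1$ and $b_n=r_n$, under Assumptions 1–4 with either model correct.

**Corollary 1.** *For any $0<\epsilon<1$, the following holds with probability at least $1-\epsilon$. For every $k\ge0$ and every data set $O'$ obtained by replacing at most $k$ records,*
$$|T(O')-\tau|\le(1+\kappa)\Big(\frac2\eta-1\Big)\left\{\sqrt{\frac{2\log(2/\epsilon)}n}+\frac{2k}n\right\}+b_n .\tag{12}$$

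**Proof.** Apply Lemma 1 to the original sample, add the bias, and use bounded differences $k$ times. □

With $k=\kappa=0$, this is the bound of [5, Theorem 1] with a quantified remainder. Neither the estimator nor $b_n$ depends on $\epsilon$ or $k$. The replacements may be chosen after inspecting the data and may alter the covariates.

Adding Laplace noise of scale $(1+\kappa)c^*/\xi$ to $T$ makes it $\xi$-differentially private [19]. The added error has order $1/(n\xi)$, whatever the complexity of the working models. If both models are correct, $\sqrt n\,b_n\to0$ and $\sqrt n\,\xi\to\infty$, then the private estimator equals $\widehat\tau^*+o_p(n^{-1/2})$.

### 4.4. Mean Outcome in the Unobserved Group

The mean in the observed group needs no working model. For $\tau_0=E(Y\mid Z=0)$, let $n_0=\sum_i(1-Z_i)$ and define
$$\widehat\tau_0=\Big(nT-\sum_iZ_iY_i\Big)\Big/n_0,$$
with $\widehat\tau_0=0$ if $n_0=0$.

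**Corollary 2.** *If $P(Z=0)>0$, then for any $0<\epsilon<1$,*
$$\frac{n_0}n|\widehat\tau_0-\tau_0|\le(1+\kappa)\sqrt{\frac{8\log(2/\epsilon)}{n\eta^2}}+b_n$$
*with probability at least $1-\epsilon$.*

**Proof.** When $n_0>0$, the left side is the absolute value of $T-\mathbb P_n\{ZY+(1-Z)\tau_0\}$. This statistic has mean $ET-\tau$. It has bounded differences $(1+\kappa)c^*+2/n\le4(1+\kappa)/(n\eta)$. Apply Lemma 1. □

## 5. Lower Bounds

We now examine the constant, the remainder and the need for a condition beyond convergence rates. Parts (b) and (c) use the random sign construction of [15,20]. Bounds related to (b) appear in [9,10].

**Theorem 3.** *Fix $\eta\in(0,1)$. All laws below satisfy Assumptions 1 and 2.*

*(a) For each $\kappa\in(0,1)$, there are working models with two elements each and a number $b>0$ with the following property. For every $n$, every estimator with bounded differences $(1-\kappa)c^*$ has absolute bias at least $b$ under some law for which both models are correct.*

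*(b) If $40\le D\le n$ and $0\le p<2$, there are working models satisfying Assumption 3 for which every estimator has error at least $\rho_n/C$, with probability at least $1/4$, under some law. Under that law both models are correct and Assumption 4 holds with $A=0$.*

*(c) There are a family of laws and fitted models $\widehat e,\widehat m$ such that*
$$E\|\widehat e-e\|_\infty^2\le4n^{-4/5},\qquad E\|\widehat m-m\|_\infty^2\le4n^{-4/5}$$
*throughout the family. Yet for all $n$ and $L$, every estimator with bounded differences $L/n$ has worst-case absolute bias at least $1/\{C(1+L)^4\}$ over the family.*

**Proof.** (a) Let $Q$ be the law with $X$ uniform on $\{1,2\}$, $e=\eta$, and $Y=2X-3$. Form $P_+$ by mixing $Q$ with weight $\gamma$ on the record $X=1,Z=1,Y=1$. Form $P_-$ likewise with the record $X=2,Z=1,Y=-1$. Both laws satisfy positivity, and their nuisance functions are the working models. With $t=(1-\gamma)/2$,
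$$\tau(P_+)=-\tau(P_-)=\gamma\,\frac{(2-\eta)t+\gamma}{\eta t+\gamma}.$$
For a sufficiently small fixed $\gamma$, this is at least $(1-\kappa/2)G\gamma$.

The two samples can be coupled to differ in $n\gamma$ records on average. The two expectations of the estimator therefore differ by at most $2(1-\kappa)G\gamma$. One of the absolute biases is at least $\kappa G\gamma/2$.

(b) Let $X$ be uniform on $\{1,\dots,K\}$, let $Y\in\{-1,1\}$, and put $e_0=(1+\eta)/2$. For $0<\alpha\le(1-\eta)/2$ and $v\in\{-1,1\}^K$, define $P_v$ by
$$e_v(x)=e_0(1+\alpha v_x),\qquad m_v(x)=\frac{\alpha v_x}{1+\alpha v_x}.$$
With $\bar v$ the average sign, $\tau(P_v)=(\alpha\bar v-\alpha^2)/(1-\alpha^2)$. Let $P_0$ have $e=e_0$ and $m=0$.

The likelihood ratio of one record under $P_v$ against $P_0$ is $1+\alpha v_X\zeta$. Here $\zeta=1+Y$ if $Z=1$, and $\zeta=-e_0/(1-e_0)$ otherwise. The sample likelihood ratio thus has second moment at most $\exp(C_1n\alpha^2)$, with $C_1$ depending only on $\eta$. When the covariates are distinct, its average over uniform $v$ is one.

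Draw $J=\lceil100\exp(C_1n\alpha^2)\rceil$ independent uniform sign vectors. By Cauchy–Schwarz, the equal mixture of their sampling laws has expected total variation distance at most $1/20+n^2/K$ from $P_0^n$. For large $K$, some realization has distance at most $1/2$ and all $|\bar v|\le\alpha/2$. Its targets are all at most $-\alpha^2/2$, whereas $\tau(P_0)=0$. So every estimator errs by at least $\alpha^2/4$, with probability at least $1/4$, under one of these $J+1$ laws.

Take their nuisance functions as the working models, and let $\alpha^2=\rho_n/C$ with $C$ large. One point is a net at scales $u\ge2\alpha$. At smaller scales, $n\rho_n\ge D\ge40$ gives
$$\log(J+1)\le n\rho_n=D\rho_n^{-p/2}\le Du^{-p}.$$
Thus Assumption 3 holds. Assumption 4 holds with singleton cells and uniform $\lambda$.

(c) Let the covariate space consist of the positive integers together with one code point for each triple $(\alpha,K,v)$, where $\alpha\le(1-\eta)/2$ is a power of $1/2$. The family contains the laws $P_0$ for all $K$. It also contains each $P_v$, modified so that $X$ equals the code of $(\alpha,K,v)$ with probability $\gamma=\alpha^{5/2}$. Outside $\{1,\dots,K\}$, set $e=e_0$ and $m=0$.

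The fitted models are exact if a code is observed, and are $(e_0,0)$ otherwise. Their mean squared sup-norm errors are at most $4\alpha^2\exp(-n\alpha^{5/2})\le4n^{-4/5}$.

Fix $\alpha$ and $K$, and average over uniform $v$. The mean target is at most $-\alpha^2/2$. Replacing the code records by draws from the unmodified $P_v$ changes the estimator's expectation by at most $L\gamma$. The resulting mixture is within total variation $n^2/K$ of $P_0^n$, and the estimator has oscillation at most $L$. Letting $K\to\infty$, twice the worst-case absolute bias is at least $\alpha^2/2-L\alpha^{5/2}$. Choose the largest admissible $\alpha$ with $L\sqrt\alpha\le1/4$. □

The fitted models in (c) satisfy the sup-norm consistency and risk decay assumptions of [5], uniformly over the family. Those assumptions therefore cannot replace Assumption 3.

## 6. Discussion: Relation to Causal Inference

Suppose that $Z$ is an unconfounded treatment, that $\eta\le e\le1-\eta$, and that both potential outcomes lie in $[-1,1]$. Each potential outcome mean is then a mean with missingness at random. Under Assumptions 3 and 4 for both arms, we can apply Theorem 2 twice and subtract. The resulting estimator of the average treatment effect has bounded differences $2(1+\kappa)c^*$. Its bias is at most $2r_n$ if the propensity model is correct or both outcome models are correct. Hence (12) holds with its right side doubled. We do not claim that this doubled constant is optimal.

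The results have three limitations. First, $c^*$ is optimal as a bounded difference constant, but (12) need not be the shortest tail bound. When both models are correct, Theorem 1 also transfers variance-based bounds from the oracle. Second, the estimator of Theorem 2 is defined by the very large linear system (9), and the game (2) is generally nonconvex, so we make no claim of efficient computation. Third, we do not know whether Theorem 2 holds with $\kappa=0$, or without the factor $(A+\log n)\log n$.
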